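\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\tO}{\widetilde O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\hP}{\widehat\Phi}
\newcommand{\hM}{\widehat M}
\newcommand{\bg}{\bar\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\fb}{f_{\rm bg}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
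\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\polylog}{polylog}

\title{Mixup Beyond the Early Phase: Sharp Thresholds and\\ a Phase Transition in Rare Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixup trains a network on convex combinations of examples. Zou, Cao, Li and Gu proved that, on feature-noise data, some early iterate of Mixup classifies the rare features that standard training misses. We determine what happens in their model when training continues after the common features have been fitted. We give an explicit formula for the test margin, valid at every iterate of a polynomially long window, and for all large times under suitable weight decay. The formula reveals a phase transition at a mixing weight $\lambda_c\in(0.6,0.7)$. Above $\lambda_c$, and for uniformly distributed weights, the margin of a rare feature grows quadratically in time. Below $\lambda_c$ it turns negative, and almost every rare test point is misclassified. In the original scaling, we lower the required dimension from $n^6$ to $n^{3/2}$ and, above the transition, raise the tolerated feature noise from $n^{-1}$ to $n^{-1/2}$. Both thresholds are sharp on the window up to logarithmic factors. The results hold even with one neuron per class, and allow different random weights for inputs and labels.
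\end{abstract}

\section{Introduction}

Mixup \citep{zhang} replaces a pair of training examples by a convex combination of their inputs and of their labels. It often improves generalization, although it uses no knowledge of the data domain.

\citet{zou} explained this through feature learning. In their model, most examples carry a common feature of their class, and a fraction $\rho$ carry a rare one. The other patches hold Gaussian noise, or a common feature of a random class scaled by $\alpha$. With $n$ examples, dimension $d=\omega(n^6)$, $\rho=\Theta(n^{-3/4})$ and $\alpha=\Theta(1/n)$, they show that a two-layer convolutional network has test error at least $\rho/2.01$ under standard training. Their main theorem (Theorem 4.2 there) states that Mixup with a fixed weight $\lambda\in(1/2,1)$ and step size $\eta$ has negligible test error at \emph{some} iterate $t\le\polylog(n)/\eta$.

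At the iterate used in their proof, every network output is still $o(1)$, so the loss has barely moved from its initial value. The theorem therefore leaves open whether the benefit survives once the network fits the data. We show that it does for some mixing weights and is reversed for the others. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item We compute the test margin to leading order at every iterate of a long window after the common features saturate (Theorem \ref{thm:main}). With a small weight decay the window is infinite.
\item We prove that the sign of the rare feature margin changes at a unique weight $\lambda_c\in(0.6,0.7)$ (Theorem \ref{thm:phase}). In the regime of \citet{zou}, the test error is negligible throughout the window if $\lambda>\lambda_c$, and equals $(1+o(1))\rho$ if $\lambda<\lambda_c$. The latter is twice the cost of guessing on rare points.
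\item We find how often a feature must occur to be learned, with matching lower bounds (Theorem \ref{thm:lower} and Corollary \ref{cor}). Up to logarithms, $d\ge n^{3/2}$ suffices for the original guarantee, and continued training tolerates $\alpha\le n^{-1/2}$. For the original $\alpha$ and $d$, one occurrence of a feature is enough.
\item We allow random and unequal weights for inputs and labels (Theorems \ref{thm:early} and \ref{thm:main}). \citet{zou} tested such variants in experiments, but analyzed only fixed equal weights.
\end{itemize}

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\psi(z)=1/(1+e^{-z})$. Class indices $s=\pm$ are identified with $\pm1$. Constants in $O(\cdot)$, and the positive constants $c$, may depend on the mixing law. Condition \ref{cond} introduces a logarithmic parameter $L$ and a large constant $C$. We write $\tO(X)$ for a scalar, vector or matrix of norm at most $L^{c'}X$, where $c'$ is an absolute constant that does not depend on $C$.

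\section{Related Work}

\paragraph{Theoretical Analysis of Mixup.} The closest work is \citet{zou}. The model, and the idea that a common feature drives the learning of a rare feature mixed into the same patch, are theirs. \citet{midpoint} show that midpoint Mixup learns several features per class in a different multi-view model. \citet{minvar} treat general mixing laws, with feature learning results for linear models. \citet{li} prove a robustness benefit under an abstract assumption about feature mixing. \citet{liu} observe that over-training with Mixup can hurt, and explain it by label noise in random feature regression. The reversal proved here is different: it affects only rare features, and occurs before the network responds appreciably to any noise patch. We know of no earlier analysis of the model of \citet{zou} past the small-output phase.

\paragraph{Data Augmentation.} \citet{shen} introduced the view of augmentation as feature manipulation. \citet{oh} prove that Cutout and CutMix learn rare features in a related model. They require $d\gg n^2$ and more than $\sqrt n$ occurrences of each feature, and their CutMix guarantee holds at some iterate. Like them, we write the loss as a convex function of a reparametrization.

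\paragraph{Feature Learning Dynamics.} Expanding the weights along the training patches follows \citet{cao}. Comparing the first phase with a power iteration is an idea of \citet{stoger}. Our approximate conservation law is a form of the balancedness used by \citet{du} and \citet{arora}. All the versions needed here are proved below.

\section{Problem Setting}

\subsection{Data Model}

Fix common features $v_+,v_-\in\R^d$ and disjoint nonempty sets $\cR_+,\cR_-$ of rare features, all orthonormal. Let $H$ be the projection onto their orthogonal complement, and assume that its rank $d_0$ is at least $d/2$. Let $1\le b\le P-2$.

\begin{definition}\label{def:data}
An example consists of a uniform label $y\in\{\pm\}$ and patches $x=(x^1,\dots,x^P)\in(\R^d)^P$.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Feature patch.} One uniformly chosen patch equals $v_y$ with probability $1-\rho$. Otherwise it is drawn from a fixed distribution on $\cR_y$. The example is called \emph{common} or \emph{rare} accordingly.
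\item \textbf{Feature noise.} Another $B$ patches equal $\alpha v_{y'}$. The uniform sign $y'$ and the number $B\in\{1,\dots,b\}$ are independent of each other and of everything else.
\item \textbf{Noise patches.} The other $Q=P-1-B$ patches are independent $N(0,\sigma^2H)$ vectors.
\end{itemize}
\end{definition}

The model of \citet{zou} has $|\cR_\pm|=1$. The training set $(x_i,y_i)_{i\le n}$ is i.i.d. We write $N_u$ for the number of training examples with the rare feature $u$, and put $N=\max_uN_u$. The largest probability of a single rare feature is $\rho_{\max}$.

\subsection{Neural Network Function}

The network has quadratic activations and weights $W_+,W_-\in\R^{d\times m}$, with $m\ge1$. The difference of its two outputs is
\[
f(x)=\sum_{p=1}^Pf(x^p),\qquad\text{where } f(a)=\|W_+^\top a\|^2-\|W_-^\top a\|^2\text{ for a patch }a\in\R^d.
\]
We write $f_t$ for the network at iterate $t$, and $\err(f)=\PP(yf(x)\le0)$.

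\subsection{Training Algorithms}

\paragraph{Mixup training.} A \emph{mixing law} is a distribution of $(\lambda,g)\in[1/2,1]^2$, not depending on $n$, with $\PP(1/2<\lambda<1,\ g<1)>0$. Put $\mu=1-\lambda$. The mixed input and its soft label are
\[
x_{ij}=\lambda x_i+\mu x_j,\qquad q_{ij}=g\one[y_i=+]+(1-g)\one[y_j=+].
\]
Ordinary Mixup has $g=\lambda$. Symmetric Beta weights are covered by exchanging $i$ and $j$ when $\lambda<1/2$. Let $\hE$ average over all $i,j\le n$ and over $(\lambda,g)$. The initial weights have independent $N(0,\sigma_0^2)$ entries, and we run gradient descent on the cross-entropy loss:
\[
\mathcal L(W)=\hE\big[\log(1+e^{f(x_{ij})})-q_{ij}f(x_{ij})\big],\qquad
W^{(t+1)}=\bg W^{(t)}-\eta\nabla\mathcal L(W^{(t)}),\qquad\bg=1-\eta\gamma.
\]
The weight decay $\gamma\ge0$ is optional. The algorithm of \citet{zou} has $\gamma=0$.

\paragraph{Standard training.} This is the same iteration with $\lambda=g=1$.

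\begin{condition}\label{cond}
Let $C$ be a sufficiently large absolute constant, and define
\[
L=mP\log\frac{n}{\eta\sigma_0},\qquad\delta=L^{-C},\qquad
\kappa=\frac{\sigma^2d}{n}+\sigma^4d+\rho_{\max}+\frac1n,\qquad\eps=\sqrt\kappa.
\]
We assume that $n$ is large enough in terms of the mixing law, and that
\[
d\ge n/\delta,\qquad\alpha,\rho,\gamma\le\delta,\qquad\kappa\le\delta^4,\qquad\sigma_0\le d^{-1/2},\qquad\eta\le n^{-1/2}.
\]
\end{condition}

The \emph{effective time} is $\beta_t=\eta\sum_{k<t}\bg^k$, which equals $\eta t$ if $\gamma=0$. We call $t$ \emph{admissible} if $\beta_t\le\delta/\eps$. The \emph{window} is
\[
\cT=\{t:\ 1/\delta\le\beta_t\le\delta/\eps\}.
\]
If $\eps/\delta\le\gamma\le\delta/2$, then $\cT$ contains every $t\ge1/(\eta\gamma)$.

\section{Main Theory}

Condition \ref{cond} is assumed throughout. All statements about training hold on one event, for all the indicated $t$ at once. This event has probability at least $1-n^{-\log n}-2(\log n)^{-m}$ over the training set and the initialization. We begin with the baseline.

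\begin{theorem}[Standard training]\label{thm:std}
Suppose $\sigma^2d\ge1/\delta$. If $\gamma>0$, suppose also $\alpha\ge e^{-L}$. Then standard training has $\err(f_t)\ge(1/2-o(1))\rho$ at every admissible $t$.
\end{theorem}

For Mixup, the noise learned from the training set and the initialization enter through
\[
\varsigma^2=\frac{\sigma^4d_0\E[Q]}{2n},\qquad h_0=\sigma_0(1+\sigma\sqrt d).
\]
Call a rare feature $u$ \emph{$\beta$-visible} if
\begin{equation}\label{eq:visible}
\frac{N_u}{n}\ge\frac1\delta\Big(\varsigma+\frac{\alpha+h_0}{\beta}\Big).
\end{equation}
The first result extends the early guarantee of \citet{zou}.

\begin{theorem}[Early phase]\label{thm:early}
For every mixing law there is a deterministic $t_1=O(L/\eta)$ with the following property. A test point whose feature is common or $1$-visible is classified correctly by $f_{t_1}$ with probability at least $1-n^{-\log n}$.
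\end{theorem}

The later behavior depends on a few constants. Let $\chi\sim\mathrm{Bernoulli}(1/P)$ be independent of $(\lambda,g)$. Put $\nu=2\lambda-1$ and $w=\lambda^2+\mu^2+2\chi\lambda\mu$. Let $A$ minimize the strictly convex function
\begin{equation}\label{eq:phi}
\varphi(a)=\tfrac12\E\big[\log(1+e^{-wa})+\log(1+e^{\nu a})-g\nu a\big].
\end{equation}
We will see that $1/2\le A=O(1)$. Define
\[
K_0=\E[\lambda\mu],\qquad K_1=\tfrac12\E\big[\lambda\mu\big(\psi(-\lambda^2A)+\psi(-\mu^2A)\big)\big],\qquad K_2=\E\big[\lambda\mu\,\psi(-(\lambda^2+\mu^2)A)\big],
\]
\begin{equation}\label{eq:Delta}
\Delta=K_1^2-\Big(K_1-\frac{K_0}2\Big)^2=\frac{K_0}{2}\,\E\Big[\lambda\mu\Big(\psi(-\lambda^2A)+\psi(-\mu^2A)-\frac12\Big)\Big].
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Run Mixup, let $t\in\cT$, and put $\beta=\beta_t$. Each statement below holds with probability at least $1-n^{-\log n}$ over a test point with the given feature.
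\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A common test point has $yf_t(x)=A+o(1)$.
\item A test point with feature $u\in\cR_y$ has
\begin{equation}\label{eq:margin}
yf_t(x)=\frac{4A\beta^2}{P^2}\Big(\Delta\frac{N_u^2}{n^2}+K_2^2\varsigma^2Z\Big)+yy'AB\alpha^2+R.
\end{equation}
Given $Q$, the variable $Z$ is a difference of two independent $\chi^2_Q$ variables, and
\[
|R|\le\delta^{1/3}\big(\beta^2N_u^2/n^2+\beta^2\varsigma^2+\alpha^2\big)+h_0^2/\delta.
\]
\item If $u$ is $\beta$-visible, the point is classified correctly when $\Delta\ge1/L$, and incorrectly when $\Delta\le-1/L$.
\end{enumerate}
\end{theorem}

Both signs of $\Delta$ occur for ordinary Mixup.

\begin{theorem}[Phase transition]\label{thm:phase}
For every $P\ge3$ there is $\lambda_c(P)\in(0.6,0.7)$ such that, for fixed weights $g=\lambda\in(1/2,1)$,
\[
\Delta<0\ \text{ if }\lambda<\lambda_c(P),\qquad\Delta>0\ \text{ if }\lambda>\lambda_c(P).
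\]
If $g=\lambda$ is uniform on $[1/2,1]$, then $\Delta>0$. Moreover, $|\Delta|$ is bounded away from zero uniformly in $P$ for the uniform law, for each fixed $\lambda\notin(0.6,0.7)$, and for each fixed $\lambda$ as long as $|\lambda-\lambda_c(P)|$ stays bounded away from zero.
\end{theorem}

The terms $\varsigma$ and $\alpha/\beta$ in \eqref{eq:visible} are both necessary, up to powers of $L$.

\begin{theorem}[Lower bounds for Mixup]\label{thm:lower}
Suppose $\sigma^2d\ge1/\delta$. For every mixing law:
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item if $N/n\le\delta\varsigma$, then $\err(f_t)\ge(1/2-o(1))\rho$ for $t=t_1$ and for every $t\in\cT$;
\item $\err(f_t)\ge\rho/4$ at every admissible $t$ with $\beta_tN/n\le\delta\alpha$.
\end{enumerate}
\end{theorem}

We now specialize to the noise level and rarity of \citet{zou}. In the corollary, $a\ll a'$ means $a\le a'/L^{C'}$ for a sufficiently large absolute constant $C'$.

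\begin{corollary}\label{cor}
Let $\sigma^2d=\Theta(\sqrt n)$, $L\le\polylog(n)$, $\sigma_0\le\min\{d^{-1/2},n^{-2}\}$, $\eta\le n^{-1/2}$ and $\alpha,\gamma\ll1$. In (a)--(d), let $|\cR_\pm|=1$ and $\rho=\Theta(n^{-3/4})$. Mixup satisfies the following.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If $d\gg n^{3/2}$ and $\alpha\ll n^{-3/4}$, then $\err(f_{t_1})\le n^{-\log n}$.
\item If $d\gg n^{3/2}$ and $\max\{1,\alpha n^{3/4}\}\ll\beta_t\ll n^{1/4}$, then $\err(f_t)\le n^{-\log n}$ when $\Delta\ge1/L$, and $\err(f_t)=(1+o(1))\rho$ when $\Delta\le-1/L$.
\item If $d\gg n^{3/2}$ and $\beta_t\ll\min\{\alpha n^{3/4},n^{1/4}\}$, then $\err(f_t)\ge\rho/4$.
\item If $n\ll d\ll n^{3/2}$, then $\err(f_t)\ge(1/2-o(1))\rho$ at $t_1$ and throughout $\cT$.
\item Let $\cR_\pm$ be arbitrary, with $\rho\ll1$ and $\rho_{\max}\le n^{-1/2}$. Suppose $d\gg n^2$, $\alpha=O(1/n)$, $\Delta\ge1/L$ and $1\ll\beta_t\ll n^{1/4}$. Then $\err(f_t)$ is at most $n^{-\log n}$ plus the total probability of the features absent from the training set.
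\end{enumerate}
\end{corollary}
\begin{proof}
Here $\kappa=\Theta(n^{-1/2}+n/d)$ and $h_0=O(n^{-7/4})$, while $\varsigma$ equals $d^{-1/2}$ up to a factor $O(\sqrt P)$. In (a)--(d), Lemma \ref{lem:event} gives $N_u=\Theta(n^{1/4})$. In (e), every $u$ with $N_u\ge1$ is $\beta_t$-visible. Substitute into Theorems \ref{thm:early}, \ref{thm:main} and \ref{thm:lower}.
\end{proof}

Part (a) recovers the main theorem of \citet{zou}, whose assumptions give $\sigma_0=o(n^{-3})$. Part (b) applies up to $\alpha=n^{-1/2}/\polylog(n)$. With $\gamma=n^{-1/4}\polylog(n)$ it applies at every $t\ge1/(\eta\gamma)$, while by Theorem \ref{thm:std} standard training with the same weight decay fails at all times.

\section{Overview of the Analysis}

Let $\ell_{ij}=q_{ij}-\psi(f(x_{ij}))$ be the residual of a mixed example. Both algorithms take the form
\begin{equation}\label{eq:update}
W_s^{(t+1)}=(\bg I+2\eta sG^{(t)})W_s^{(t)},\qquad G=\hE\Big[\ell_{ij}\sum_px_{ij}^p(x_{ij}^p)^\top\Big].
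\end{equation}
The lemmas of this section are proved in the appendix.

\subsection{Feature and Noise Learning of Standard Training}

On a rare test point, $f(x)=f(u)+\fb$. The background term $\fb$ is the sum over the other $P-1$ patches, and is independent of the label. Put
\[
F=\max_{u\in\cR_+\cup\cR_-}|f(u)|,\qquad\Lambda=\sigma^2\max\{|f(a)|:\ a=Ha,\ \|a\|=1\}.
\]

\begin{lemma}\label{lem:anti}
Every network satisfies $\err(f)\ge\frac\rho2\PP(|\fb|>F)$ and $\PP(|\fb|\le F)\le2\sqrt{F/\Lambda}$. If $\alpha^2|f(v_+)-f(v_-)|>2F$, then $\PP(|\fb|\le F)\le1/2$.
\end{lemma}

In standard training each rare feature is an eigenvector of $G$, with eigenvalue at most $N_u/n$ in absolute value. It therefore stays at its initial scale, and the background dominates.

\subsection{Feature and Noise Learning of Mixup Training}

Let $V=(v_+,v_-)\in\R^{d\times2}$, let $e_\pm$ be the basis of $\R^2$, and let $J=\mathrm{diag}(1,-1)$. Split each patch as $x_i^p=V\theta_i^p+z_i^p$ with $V^\top z_i^p=0$. Thus $z_i^p$ is a rare feature, a noise patch or zero. Define $\theta_{ij}^p$ and $z_{ij}^p$ in the same way. The common part of the network is described by
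\[
U_s=V^\top W_s,\qquad X_s=U_sU_s^\top,\qquad\tau_s=\tr X_s,\qquad M=X_+-X_-,\qquad a_s=W_s^\top v_s.
\]
Put $\omega_s=a_s/\|a_s\|$ and $\bar U_t=\max_{k\le t}(\tau_+^{(k)}+\tau_-^{(k)})^{1/2}$.

The tuples $(i,j,\lambda,g)$ and $(j,i,\mu,1-g)$ give the same mixed example. Let $\E^*$ denote the mixing law after $(\lambda,g)$ is replaced by $(\mu,1-g)$ with probability $1/2$. Define
\[
c_{s,i}^p=\frac{2s}{n}\sum_j\E^*\big[\lambda\,\ell_{ij}\,W_s^\top x_{ij}^p\big]\in\R^m,\qquad C_{s,i}^p(t)=\eta\sum_{k<t}\bg^{t-1-k}c_{s,i}^p(k).
\]
The symmetry gives $sGW_s=\frac1n\sum_{i,p}x_i^p(c_{s,i}^p)^\top$, and hence
\begin{equation}\label{eq:expand}
W_s^{(t)}=\bg^tW_s^{(0)}+\frac2n\sum_{i,p}x_i^p\,C_{s,i}^p(t)^\top.
\end{equation}
For an array of vectors $D=(D_i^p)$ write $|D|_2^2=\frac1n\sum_{i,p}\|D_i^p\|^2$ and $|D|_\infty=\max_{i,p}\|D_i^p\|$. The responses to rare and noise patches are measured by $h_2=\max_s|(W_s^\top z_i^p)|_2$ and $h_\infty=\max_s|(W_s^\top z_i^p)|_\infty$.

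\begin{lemma}\label{lem:small}
For admissible $t$,
\[
h_2(t)=\tO(h_0+\delta\eps\bar U_t),\qquad h_\infty(t)=\tO(h_0+\delta\bar U_t),\qquad|C_s(t)|_\infty=\tO\big(\beta_t(\bar U_t+h_0)\big).
\]
\end{lemma}

The residuals are thus governed by the $2\times2$ matrix $M$.

\paragraph{Mixup Training, Phase 1.} At first the common features grow geometrically. Put $c_0=-\varphi'(0)/2$ and $r=1+2\eta c_0$. Let $\zeta=L^{-c_1}$, where $c_1$ is a large absolute constant fixed before $C$. Let $t_1$ be the first $t$ with $\sigma_0r^t\ge\zeta$.

\begin{lemma}\label{lem:one}
For $t\le t_1$,
\[
U_s^{(t)}=r^t\big(e_sa_s^{(0)\top}+\sigma_0\tO(r^{-t}+\delta+\zeta^2)\big),
\]
where the exponent in $\tO$ does not depend on $c_1$. In particular $\bar U_t=\tO(\sigma_0r^t)$. If also $r^{-t}\le\delta^{1/2}$, as is the case at $t_1$, then $\tau_s\ge(\sigma_0r^t)^2/(2L^2)$ and $\la J,M\ra\ge(\tau_++\tau_-)/2$.
\end{lemma}

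\paragraph{Mixup Training, Phase 2.} The soft labels stop this growth at the finite level $A$. The two classes may reach it at different times, so the proof must keep the trajectory away from saddle points at which only one class is learned.

\begin{lemma}\label{lem:two}
For admissible $t\ge t_1$ we have $\tau_++\tau_-\le L$ and $\la J,M\ra\ge\zeta^2/(64L^2)$. There is $t_2=\tO(1/\eta)$ such that, for admissible $t\ge t_2$,
\[
X_s^{(t)}=Ae_se_s^\top+\tO(\delta),\qquad\|\omega_s^{(t+1)}-\omega_s^{(t)}\|=\tO\big(\eta(\delta^{1/2}\gamma+\eps)\big).
\]
\end{lemma}

\paragraph{Mixup Training, Phase 3.} After saturation the residuals cancel along the common features, but they do not vanish. They keep pushing the rare features and the noise at constant rates.

\begin{lemma}\label{lem:three}
Let $x_i^p$ be a rare feature or a noise patch.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are vectors $\bar a_s$ with $\|\bar a_s\|\ge\zeta/L^2$ such that $C_{s,i}^p(t_1)=\one[y_i=s]\bar a_s+\tO(\zeta^3)$. The exponent in $\tO$ does not depend on $c_1$.
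\item For $t\in\cT$ we have $C_{s,i}^p(t)=\beta_t\big(\frac{\sqrt A}{P}K\omega_s^{(t)}+\tO(\delta^{1/2})\big)$, where $K$ is given by
\[
\begin{array}{c|cc}
&y_i=s&y_i=-s\\\hline
x_i\text{ common}&K_2&0\\
x_i\text{ rare}&K_1&K_1-K_0/2
\end{array}
\]
\end{enumerate}
\end{lemma}

The lower right entry causes the phase transition. When a rare example is mixed with a common example of the other class, the saturated network sees only the common feature, and on average predicts too much of that class. Gradient descent corrects this by giving the neurons of that class a \emph{negative} response to the rare feature. The quadratic activation turns this response into a vote for the wrong class at test time. The number $\Delta$ compares the two votes.

\subsection{Implications for Early Stopping}

\citet{zou} conclude that the benefit of Mixup is gained mostly early in training. Corollary \ref{cor} shows that this depends on the mixing law. For $\lambda<\lambda_c$, the good classifier at $t_1$ is lost after $\polylog(n)/\eta$ further steps, so stopping early is important. For $\lambda>\lambda_c$, most of the margin is gained after saturation. For example, if $\alpha=n^{-0.6}$, every iterate up to $\polylog(n)/\eta$ has error at least $\rho/4$, while later iterates have error at most $n^{-\log n}$.

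\section{Conclusion}

After the common features saturate, Mixup amplifies or reverses rare features according to the sign of one explicit number. Whether a feature is strong enough to matter is decided by \eqref{eq:visible}. Our sharpness statements concern the iterates listed in Theorem \ref{thm:lower}. We do not describe effective times beyond $\delta/\eps$, which are reached only when $\gamma<\eps/\delta$. The proofs also use the quadratic activation, and other activations remain open.

\appendix

\section{Detailed Proof for Standard Training}

We often use these consequences of Condition \ref{cond}:
\[
\max\{\sigma_0,\eta\}\le n^{-1/2}\le\eps\le\delta^2,\qquad h_0\le2\eps,\qquad\varsigma=\tO(\eps),\qquad L\ge P\log n.
\]
Since $C$ is chosen last, $\tO(\delta^a)$ is smaller than any prescribed power of $1/L$ for each fixed $a>0$ that appears below.

\subsection{The Training Set and the Initialization}

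Let $\cK=(\la z_i^p,z_j^q\ra/n)$, a matrix indexed by pairs $(i,p)$. Write $\xi_i^p=Hx_i^p$ and $\bar\xi_s=\frac1n\sum_{i:y_i=s}\sum_p\xi_i^p$.

\begin{lemma}\label{lem:event}
With probability at least $1-n^{-\log n}-2(\log n)^{-m}$, the following hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=*,nosep]
\item For all $s,p$, the fraction of $j$ with $x_j^p=v_s$ is $1/(2P)+\tO(\delta)$. The fraction of rare examples is $\tO(\delta)$. For each $s$, at least $n/5$ examples are common with $y=y'=s$. For all $u$, $|N_u-\E N_u|\le\frac12\E N_u+\tO(1)$.
\item $\|\cK\|=\tO(\kappa)$, and the absolute row sums of $\cK$ are $\tO(\eps)$. For every array $D$,
\[
\sigma\Big\|\frac1n\sum_{i,p}\xi_i^p(D_i^p)^\top\Big\|_F=O(\varsigma|D|_2).
\]
\item There are orthonormal $\hat\xi_\pm$ in the range of $H$, determined by the training set, with $\sigma\bar\xi_s=\varsigma(\hat\xi_s+\tO(\delta))$.
\item $\|a_s^{(0)}\|\ge\sigma_0/L$ and $\|W_s^{(0)}\|_F=\tO(\sigma_0\sqrt d)$. Also $\|W_s^{(0)\top}a\|=\tO(\sigma_0\|a\|)$ for all $a$ in a prescribed family of $e^{O(L)}$ vectors determined by the training set. We take the features, the $\xi_i^p$, the $\hat\xi_\pm$, and the vectors named in Section \ref{sec:one}.
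\item For both algorithms and all $t$, $\Lambda_t\ge\bg^{2t}\sigma^2\sigma_0^2d/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apart from the lower bound on $\|a_s^{(0)}\|$, we apply standard tail bounds at level $e^{-L^3}$ and take a union bound over $e^{O(L)}$ events. Note that $d\le e^{2L}$.

(G1) follows from the inequalities of Hoeffding and Bernstein. It gives $N_u/n=\tO(\kappa)$.

For (G2), the matrix whose columns are the noise patches has norm at most $\sigma(\sqrt d+\sqrt{nP}+L^2)=O(\sigma\sqrt d)$. Distinct noise patches have inner product $\tO(\sigma^2\sqrt d)$. The matrix $\cK$ is block diagonal, with one block for the noise and one for each $u$. The block of $u$ has norm and row sums $N_u/n$. Together with $\varsigma^2\ge\sigma^4d/(4n)$, these facts give (G2).

For (G3), class $s$ has $n_s=(1+\tO(n^{-1/2}))n\E[Q]/2$ noise patches. Given these counts, the $\bar\xi_s$ are independent $N(0,\sigma^2n_sH/n^2)$ vectors. Hence $\sigma^2\la\bar\xi_s,\bar\xi_{s'}\ra=\varsigma^2(\one[s=s']+\tO(\delta))$, and we apply Gram--Schmidt.

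The upper bounds in (G4) are Gaussian tail bounds given the training set. The lower bound fails for a given $s$ only if all $m$ coordinates of $a_s^{(0)}$ are below $\sigma_0/\log n$ in absolute value. This has probability at most $(\log n)^{-m}$.

For (G5), project the first column of $W_+^{(0)}$ onto the orthogonal complement of all features and training patches, and normalize it to a unit vector $a$. The complement has dimension at least $d/3$. So $\|W_+^{(0)\top}a\|^2\ge0.3\sigma_0^2d$, while $\|W_-^{(0)\top}a\|^2=\tO(\sigma_0^2)$ by independence. Since $Ga=0$ at every step, $f_t(a)=\bg^{2t}f_0(a)$.
\end{proof}

We work on this event from now on.

\subsection{Proof of Lemma \ref{lem:anti}}

A rare point is misclassified if $y\fb<-F$. Since $y$ is uniform and independent of $\fb$, this has probability $\frac12\PP(|\fb|>F)$.

Next, diagonalize the quadratic form $f$ on the range of $H$. Condition on everything except the coordinate of one noise patch along an eigenvector of largest absolute eigenvalue. Then $\fb=\pm\Lambda z^2+\text{const}$ with $z\sim N(0,1)$. The event $|\fb|\le F$ confines $|z|$ to an interval of length at most $\sqrt{2F/\Lambda}$, and the density of $|z|$ is below $1$.

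Finally, condition on everything except $y'$. The two possible values of $\fb$ differ by $B\alpha^2|f(v_+)-f(v_-)|>2F$, so at most one lies in $[-F,F]$.\qed

\subsection{Proof of Theorem \ref{thm:std}}

In standard training every feature is an eigenvector of $G$. On the orthogonal complement of $v_\pm$, the norm of $G$ is at most $\|\cK\|=\tO(\kappa)$.

Suppose first that $\eta t\le1/\eps$. Then
\[
\|W_s^{(t)\top}u\|\le(\bg+\tO(\eta\kappa))^t\,\tO(\sigma_0)=\tO(\bg^t\sigma_0).
\]
By (G5) and $\sigma^2d\ge1/\delta$, we get $F_t=\tO(\delta)\Lambda_t$. Lemma \ref{lem:anti} concludes.

Suppose now that $\eta t>1/\eps$. Since $\delta/\eps\ge\beta_t\ge\frac12\min\{\eta t,1/\gamma\}$, we have $\gamma\ge\eps/(2\delta)$. Hence $(I-VV^\top)W_s$ contracts by a factor at most $1-\eta\gamma/2$ per step. Once $\eta k\ge1/(2\eps)$, its norm is $\tO(e^{-1/(8\delta)})$. From then on, rare and noise patches contribute at most $e^{-L^2}$ to the output on every training point, and on a test point with probability $1-o(1)$.

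At each step $a_s$ is multiplied by $\bg+2\eta sv_s^\top Gv_s$, and
\[
sv_s^\top Gv_s\ge\frac1n\sum_{i\text{ common},\,y_i=s}\psi(-sf(x_i))-b\alpha^2.
\]
So the factor is always at least $1-\tO(\eta\delta)$. If $\eta k\ge1/(2\eps)$ and $\|a_s\|\le1$, the common examples with $y=y'=s$ have $sf(x_i)\le3$. By (G1) the factor is then at least $1+c\eta$.

At time $\eta k=1/(2\eps)$ we have $\log\|a_s\|\ge-O(L)-\tO(\delta/\eps)$. As $1/\eps\ge\delta^{-2}$, the norm $\|a_s\|$ reaches $1$ between the times $1/(2\eps)$ and $1/\eps$, and stays above $0.9$ afterwards. The product $\|W_+^\top v_s\|\|W_-^\top v_s\|$ is multiplied at each step by $\bg^2-4\eta^2(v_s^\top Gv_s)^2\in[0,1]$, so it remains $\tO(\sigma_0^2)$. Thus $|f_t(v_s)|\ge1/2$ for both $s$. With probability $1-o(1)$,
\[
|\fb|\ge\alpha^2/2-e^{-L^2}>e^{-L^2}\ge F_t,
\]
and Lemma \ref{lem:anti} concludes.\qed

\section{Detailed Proof for Mixup Training}

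\subsection{The Loss on the Common Features}

Let $\Sigma_{ij}=\sum_p\theta_{ij}^p(\theta_{ij}^p)^\top$, so that $\tr\Sigma_{ij}\le1+b\alpha^2\le2$. For symmetric $2\times2$ matrices $M$, define the convex function
\[
\hP(M)=\hE\big[\log(1+e^{\la M,\Sigma_{ij}\ra})-q_{ij}\la M,\Sigma_{ij}\ra\big],\qquad\Gamma(M)=-\nabla\hP(M),\qquad\cE=\hP-\min\hP.
\]

\begin{lemma}\label{lem:loss}
We have $c_0\in[1/16,1/4]$ and $1/2\le A=O(1)$. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item $\|\Gamma\|_F\le2$, the map $\Gamma$ is $1$-Lipschitz, and $\Gamma(0)=c_0J+\tO(\delta)$.
\item If $M=X_+-X_-$ with $X_\pm\succeq0$, then $s\Gamma(M)\succeq s\Gamma(0)-(\tr X_s)I$.
\item $\hP$ has a unique minimizer $\hM=AJ+\tO(\delta)$, and $\hP(\hM)\le\log2-1/40$. Wherever $\hP(M)\le\log2$,
\[
\|M\|_F=O(P),\qquad\|M-\hM\|_F^2\le L^2\cE,\qquad\cE/L^2\le\|\Gamma\|_F^2\le2\cE.
\]
\end{enumerate}
\end{lemma}
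\begin{proof}
Differentiating \eqref{eq:phi} gives
\begin{equation}\label{eq:dphi}
2\varphi'(a)=\E\big[\nu(\psi(\nu a)-g)-w\psi(-wa)\big].
\end{equation}
As $w\in[1/2,1]$, we have $-\varphi'(0)\in[1/8,1/2]$ and $\varphi''\le1/4$. Hence $A\ge1/2$ and $\varphi(A)\le\log2-1/32$. As $a\to\infty$, \eqref{eq:dphi} tends to $\E[\nu(1-g)]>0$ uniformly in $P$. So $A=O(1)$.

Define $\Phi$ like $\hP$, but for two independent uniform labels $s,s'$ and
\[
\Sigma=\lambda^2e_se_s^\top+\mu^2e_{s'}e_{s'}^\top+\chi\lambda\mu(e_se_{s'}^\top+e_{s'}e_s^\top).
\]
For two common examples, $\Sigma_{ij}$ has this form up to $O(b\alpha)$, where $\chi$ records whether their feature positions agree. By (G1), $\hP$ and $\Phi$ agree up to $\tO(\delta)$ on bounded sets, together with their first two derivatives.

We have $\Phi(aJ)=\varphi(a)$. Let $\Pi$ exchange the two coordinates. Exchanging the classes shows that $\Phi$ is invariant under the isometry $M\mapsto-\Pi M\Pi$, whose fixed space is spanned by $J$. Hence $\nabla\Phi(aJ)=\varphi'(a)J/2$. Together with $\psi'\le1/4$ and $\|\Sigma_{ij}\|_F\le2$, this proves (a).

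For (b), write $s\Gamma(M)-s\Gamma(0)=\hE[(\frac12-\psi(s\la M,\Sigma_{ij}\ra))\Sigma_{ij}]$. Now use $s\la M,\Sigma_{ij}\ra\le2\tr X_s$ and $\Sigma_{ij}\preceq2I$.

For (c), consider the unit ball around $AJ$. The cases $s=s'$, and $s\ne s'$ with $\chi=1$, show that the second derivative of $\Phi$ there in a direction $D$ is at least
\[
c\Big(D_{++}^2+D_{--}^2+\frac1P\E(\lambda^2D_{++}+\mu^2D_{--}+2\lambda\mu D_{+-})^2\Big).
\]
Since $\E[\lambda^2\mu^2]>0$, this is at least a constant times $\|D\|_F^2/P$. The same then holds for $\hP$. As $\nabla\hP(AJ)=\tO(\delta)$, the claims about $\hM$ follow. Convexity gives
\[
\cE\ge(c/P)\min\{\|M-\hM\|_F^2,\|M-\hM\|_F\}.
\]
If $\hP(M)\le\log2$, then $\cE\le\log2$. So $\|M-\hM\|_F=O(P)$ and $\cE\ge c\|M-\hM\|_F^2/P^2\ge\|M-\hM\|_F^2/L^2$. Finally, convexity gives $\cE\le\|\Gamma\|_F\|M-\hM\|_F$, and smoothness gives $\|\Gamma\|_F^2\le2\cE$.
\end{proof}

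\subsection{Proof of Lemma \ref{lem:small}}

Since $|\ell_{ij}|\le1$ and $\|\theta_i^p\|\le1$, at iterate $k$ we have
\[
\|c_{s,i}^p\|\le4\bar U_k+2\|W_s^\top z_i^p\|+\frac2n\sum_j\|W_s^\top z_j^p\|.
\]
Thus $|c_s|_2=\tO(\bar U_k+h_2)$ and $|c_s|_\infty=O(\bar U_k+h_\infty)$. By \eqref{eq:expand}, the array $(W_s^{(t)\top}z_i^p)$ equals $\bg^t(W_s^{(0)\top}z_i^p)+2\cK C_s(t)$. Now (G2) and (G4) give
\begin{align*}
\max_{k\le t}h_2(k)&\le\tO(h_0)+\tO(\kappa\beta_t)\big(\bar U_t+\max_{k\le t}h_2(k)\big),\\
\max_{k\le t}h_\infty(k)&\le\tO(h_0)+\tO(\eps\beta_t)\big(\bar U_t+\max_{k\le t}h_\infty(k)\big).
\end{align*}
As $\eps\beta_t\le\delta$ and $\kappa\beta_t\le\delta\eps$, the maxima on the right can be absorbed. The bound on $C_s(t)$ follows from the bound on $c_s$.\qed

\medskip
We record two consequences, obtained from \eqref{eq:expand}, (G2) and (G4):
\begin{equation}\label{eq:crude}
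F_t=\tO\Big(\bg^{2t}\sigma_0^2+\frac{\beta_t^2N^2}{n^2}(\bar U_t+h_0)^2\Big),\qquad
\sigma\|HW_s^{(t)}\|_F=\tO\big(h_0+\beta_t\varsigma(\bar U_t+h_0)\big).
\end{equation}

\subsection{Proof of Lemma \ref{lem:one}}\label{sec:one}

No exponent in $\tO$ in this proof depends on $c_1$. We have $\eta t_1=O(L)$, so $t_1$ is admissible. Let $G_0$ be the value of $G$ at $W=0$. Then $V^\top G_0V=\Gamma(0)$. For unit vectors $a\perp v_\pm$ and $a'$, the Cauchy--Schwarz and Jensen inequalities give
\[
|a^\top G_0a'|\le\Big(\frac1n\sum_{i,p}\la a,z_i^p\ra^2\Big)^{1/2}\Big(\frac1n\sum_{i,p}\la a',x_i^p\ra^2\Big)^{1/2}=O(\|\cK\|^{1/2})=\tO(\eps).
\]
Therefore the matrices $\cA_s=\bg I+2\eta sG_0$ and $\bar\cA_s=I+2\eta c_0sVJV^\top$ differ by $\tO(\eta\delta)$. As $\|\bar\cA_s\|=r$, for $\eta t\le L^2$ we get
\[
\|\cA_s^t\|\le2r^t,\qquad\|\cA_s^t-\bar\cA_s^t\|=\tO(\delta r^t).
\]
The vectors $(\cA_s^t-\bar\cA_s^t)v_\pm$ with $\eta t\le L^2$ depend only on the training set, and we include them in (G4). This yields
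\begin{equation}\label{eq:linear}
V^\top\cA_s^tW_s^{(0)}=r^te_sa_s^{(0)\top}+\tO(\sigma_0+\delta\sigma_0r^t).
\end{equation}
The nonlinear remainder is
\[
D_s^{(t)}=W_s^{(t)}-\cA_s^tW_s^{(0)}=2\eta s\sum_{k<t}\cA_s^{t-1-k}(G^{(k)}-G_0)W_s^{(k)}.
\]
Let $t\le t_1$, and suppose inductively that $\|D_\pm^{(k)}\|_F\le\sigma_0r^k$ for $k<t$. By \eqref{eq:linear} and Lemma \ref{lem:small}, every response $W_s^{(k)\top}x_{ij}^p$ is $\tO(\sigma_0r^k+h_0)$. Use $|\psi(f)-1/2|\le|f|$, the bound $\|\hE\sum_px_{ij}^p(x_{ij}^p)^\top\|=O(1)$ and Cauchy--Schwarz to get
\[
\|(G^{(k)}-G_0)W_s^{(k)}\|_F=\tO(\sigma_0^3r^{3k}+h_0^3).
\]
Also $h_0^3/\sigma_0\le4(1/d+\sigma\cdot\sigma^2\sqrt d)\le8\kappa$ and $\sigma_0r^t\le2\zeta$. Summing the geometric series gives
\[
\|D_s^{(t)}\|_F=\sigma_0r^t\,\tO(\zeta^2+\kappa).
\]
For large $c_1$ this closes the induction and proves the formula. The other claims follow from $\|a_s^{(0)}\|\ge\sigma_0/L$ and $r^{-t_1}\le\sigma_0/\zeta\le\delta^{1/2}$.\qed

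\subsection{Proof of Lemma \ref{lem:two}}

Put $\zeta_1=\zeta^2/(64L^2)$, $\zeta_2=\zeta_1/(8L)$, $\eps'=\eps+\gamma\le2\delta$ and $S=X_++X_-$. We prove by induction over admissible $t\ge t_1$ that
\begin{equation}\label{eq:hyp}
\tr S\le L,\qquad\hP(M)\le\log2-\zeta_1,\qquad\tau_\pm\ge\zeta_2.
\end{equation}
By Lemma \ref{lem:one}, $\tr S=\tO(\zeta^2)=o(1)$ for all $t\le t_1$, and $\tau_\pm\ge32\zeta_1$ at $t_1$. At $t_1$ we also have
\[
\hP(M)\le\log2-\la\Gamma(0),M\ra+\tfrac12\|M\|_F^2\le\log2-\tr S/64.
\]
So \eqref{eq:hyp} holds at $t_1$. Assume that it holds up to $t$, and that $t+1$ is admissible.

\paragraph{Step 1: the reduced iteration.} Up to time $t$, Lemma \ref{lem:small} gives $h_2=\tO(\eps)$. By Cauchy--Schwarz,
\[
\hE|f(x_{ij})-\la M,\Sigma_{ij}\ra|=O(\bar U_th_2+h_2^2),\qquad\|V^\top G(I-VV^\top)W_s\|_F=O(h_2).
\]
Write $G^c=V^\top GV$ and $\Gamma=\Gamma(M)$, and let a prime on an iterate denote the next one. Then
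\begin{equation}\label{eq:U}
U_s'=(\bg I+2\eta sG^c)U_s+\tO(\eta\eps),\qquad G^c=\Gamma+\tO(\eps).
\end{equation}
Since $\eta\le\eps$, it follows that
\begin{equation}\label{eq:X}
X_s'=X_s+2\eta s(\Gamma X_s+X_s\Gamma)+\tO(\eta\eps'),\qquad M'=M+2\eta(\Gamma S+S\Gamma)+\tO(\eta\eps').
\end{equation}

\paragraph{Step 2: the two classes stay orthogonal.} As $G^c$ is symmetric, the terms of first order in $G^c$ cancel in $U_+'^\top U_-'$. Thus \eqref{eq:U} gives $U_+'^\top U_-'=\bg^2U_+^\top U_-+\tO(\eta\eps)$. Summing from time $0$, we obtain up to time $t+1$
\begin{equation}\label{eq:orth}
\|U_+^\top U_-\|_F=\tO(\sigma_0^2+\eps\beta_{t+1})=\tO(\delta).
\end{equation}
Let $Y_s=X_s/\tau_s$ at time $t$. These are $2\times2$ matrices with trace $1$ and Frobenius norm at most $1$. Hence
\[
\|Y_++Y_--I\|_F^2\le2\la Y_+,Y_-\ra=\frac{2\|U_+^\top U_-\|_F^2}{\tau_+\tau_-}.
\]
So $Y_++Y_-=I+\tO(\delta)$, and $S\succeq\zeta_2I/2$.

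\paragraph{Step 3: descent.} By \eqref{eq:X} and Lemma \ref{lem:loss}(a),(c),
\begin{align}
\cE'&\le\cE-4\eta\tr(\Gamma S\Gamma)+\tO(\eta\eps')\|\Gamma\|_F+\tO(\eta^2)(\|\Gamma\|_F^2+\eps'^2)\notag\\
&\le\cE-\eta\zeta_2\|\Gamma\|_F^2+\tO(\eta\eps'^2)\le(1-\eta\zeta_2/L^2)\cE+\tO(\eta\eps'^2).\label{eq:descent}
\end{align}
The second condition in \eqref{eq:hyp} says that $\cE\le\log2-\zeta_1-\hP(\hM)$. This level is at least $1/50$, so \eqref{eq:descent} preserves it. Hence $\|M'\|_F=O(P)$. The identity $\|S\|_F^2=\|M\|_F^2+4\|U_+^\top U_-\|_F^2$ and \eqref{eq:orth} then give $\tr S'=O(P)\le L$.

\paragraph{Step 4: neither class collapses.} By convexity, $\la\Gamma(0),M\ra\ge\hP(0)-\hP(M)\ge\zeta_1$. As $c_0\le1/4$, this also gives $\la J,M\ra\ge\zeta_1$. By Step 2, $\la J,Y_+\ra=-\la J,Y_-\ra+\tO(\delta)$. Therefore
\[
s\la\Gamma(0),Y_s\ra=\frac{\la\Gamma(0),M\ra}{\tau_++\tau_-}+\tO(\delta)\ge\frac{\zeta_1}{2L}=4\zeta_2.
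\]
Take traces in \eqref{eq:X} and use Lemma \ref{lem:loss}(b):
\[
\tau_s'\ge\tau_s+4\eta\tau_s(4\zeta_2-\tau_s)-\tO(\eta\delta).
\]
If $\tau_s\in[\zeta_2,2\zeta_2]$, then $\tau_s$ increases. If $\tau_s>2\zeta_2$, it falls by at most $\tO(\eta)\le\zeta_2$. This closes the induction.

\paragraph{Step 5: the saturated state.} By \eqref{eq:descent}, $\cE=\tO(\eps'^2)$ at all admissible times from
\[
t_2=t_1+\lceil L^2\log n/(\eta\zeta_2)\rceil
\]
on. Lemma \ref{lem:loss}(c) gives $\Gamma=\tO(\eps')$ and $M=AJ+\tO(\delta)$. By \eqref{eq:orth},
\[
S^2=M^2+2(X_+X_-+X_-X_+)=A^2I+\tO(\delta).
\]
So $S=AI+\tO(\delta)$, and $X_s=(S+sM)/2=Ae_se_s^\top+\tO(\delta)$. In particular $\|W_s^\top v_{-s}\|=\tO(\delta^{1/2})$. Since $G^c=\tO(\eps')$, row $s$ of \eqref{eq:U} shows that $a_s'$ is a positive multiple of $a_s$ plus $\tO(\eta(\delta^{1/2}\eps'+\eps))$. As $\|a_s\|^2=A+o(1)$, the bound on $\omega_s$ follows.\qed

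\subsection{Proof of Lemma \ref{lem:three}}

\paragraph{Part (a).} Let $k<t_1$. Lemmas \ref{lem:small} and \ref{lem:one}, with $\delta\le\zeta^3$, give
\[
W_s^\top x_{ij}^p=\mu r^ka_s^{(0)}\one[x_j^p=v_s]+\tO(\zeta^3),\qquad\ell_{ij}=q_{ij}-\tfrac12+\tO(\zeta^2).
\]
Suppose $x_j^p=v_s$. Then $s(q_{ij}-\frac12)$ equals $\frac12$ if $y_i=s$, and $\frac12-g$ otherwise. By symmetry, $\E^*[\lambda\mu g]=K_0/2$. With (G1) we obtain
\[
c_{s,i}^p(k)=\one[y_i=s]\frac{K_0}{2P}r^ka_s^{(0)}+\tO(\zeta^3).
\]
Now sum over $k$. Use $\beta_{t_1}=O(L)$ for the error. For the main term, use $\bg^{t_1}\ge1/2$ and $\eta\sum_{k<t_1}r^k\ge r^{t_1}\ge\zeta/\sigma_0$. This gives $\|\bar a_s\|\ge c\zeta/(PL)\ge\zeta/L^2$.

\paragraph{Part (b).} Let $t_2\le k<t$. By Lemmas \ref{lem:small} and \ref{lem:two}, $h_\infty=\tO(\delta)$ and
\[
W_s^\top x_{ij}^p=\mu\sqrt A\,\omega_s^{(k)}\one[x_j^p=v_s]+\tO(\delta^{1/2}).
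\]
Suppose $x_j^p=v_s$. If $x_i$ is common, its feature is not in position $p$, so there is no cross term between the two features. Thus
\[
sf(x_{ij})=A\big(\mu^2+sy_i\lambda^2\one[x_i\text{ common}]\big)+\tO(\delta).
\]
Up to $\tO(\delta)$, the value of $s\ell_{ij}$ is therefore
\[
\begin{array}{c|cc}
&y_i=s&y_i=-s\\\hline
x_i\text{ common}&\psi(-(\lambda^2+\mu^2)A)&\psi((\lambda^2-\mu^2)A)-g\\
x_i\text{ rare}&\psi(-\mu^2A)&\psi(-\mu^2A)-g
\end{array}
\]
The upper right entry changes sign under $(\lambda,g)\mapsto(\mu,1-g)$. Multiplying by $\lambda\mu$ and taking $\E^*$ gives the four values of $K$. By (G1),
\[
c_{s,i}^p(k)=\frac{\sqrt A}{P}K\omega_s^{(k)}+\tO(\delta^{1/2}).
\]
It remains to sum over $k$. Since $\beta_t\ge1/\delta$, we have $t>t_2$, and the terms with $k<t_2$ contribute $\tO(1)=\tO(\delta\beta_t)$. Expanding the square $\beta_t^2$ shows that
\[
\sum_{k<t}\eta\bg^{t-1-k}\cdot\eta(t-k)\le\beta_t^2.
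\]
By Lemma \ref{lem:two}, replacing $\omega_s^{(k)}$ by $\omega_s^{(t)}$ thus costs $\tO(\beta_t^2(\delta^{1/2}\gamma+\eps))$. This is $\tO(\delta^{1/2}\beta_t)$, because $\gamma\beta_t\le1$ and $\eps\beta_t\le\delta$.\qed

\subsection{Proofs of Theorems \ref{thm:early} and \ref{thm:main}}

For a fixed $D\in\R^{d\times m}$ and a test noise patch $\xi$, we have $\|D^\top\xi\|=\tO(\sigma\|HD\|_F)$ with probability at least $1-e^{-L^3}$. We use this bound $O(P)$ times per test point.

\begin{proof}[Proof of Theorem \ref{thm:early}]
At $t_1$, \eqref{eq:crude} gives $\fb=\tO(\alpha^2+\varsigma^2+h_0^2)=\tO(\delta^2)$. Lemma \ref{lem:one} gives $yf(v_y)\ge\zeta^2/(4L^2)$, which settles common points.

Let $u\in\cR_y$ be $1$-visible, so that $\sigma_0\le\delta N_u/n$. By \eqref{eq:expand} and Lemma \ref{lem:three}(a),
\[
W_s^\top u=\frac{2N_u}{n}\big(\one[s=y]\bar a_s+\tO(\zeta^3)\big).
\]
For large $c_1$, this gives $yf(u)\ge(N_u/n)^2\zeta^2/L^4$. By visibility, $\fb=\tO(\delta^2)(N_u/n)^2$, which is smaller.
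\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:two} gives $f(v_s)=sA+\tO(\delta)$. By \eqref{eq:crude}, $\fb=\tO(\alpha^2+\beta^2\varsigma^2+h_0^2)=o(1)$. This proves (a).

For (b), apply \eqref{eq:expand} and Lemma \ref{lem:three}(b) to $u\in\cR_y$:
\[
W_s^\top u=\frac{2\beta\sqrt A\,N_u}{Pn}\big(K\omega_s+\tO(\delta^{1/2})\big)+\tO(\sigma_0).
\]
Here $K=K_1$ for $s=y$, and $K=K_1-K_0/2$ for $s=-y$.

Apply the same two results to the noise patches. Rare examples form a fraction $\tO(\delta)$ of the sample. So the coefficients of the noise patches differ from $\one[y_i=s]\beta\sqrt AK_2\omega_s/P$ by an array of $|\cdot|_2$-norm $\tO(\delta^{1/2}\beta)$. By (G2) and (G3),
\begin{equation}\label{eq:noise}
\sigma HW_s=\bg^t\sigma HW_s^{(0)}+\frac{2\beta\sqrt AK_2\varsigma}{P}\,\hat\xi_s\omega_s^\top+\tO(\delta^{1/2}\beta\varsigma).
\end{equation}
Each test noise patch $\xi$ therefore satisfies
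\[
W_s^\top\xi=\frac{2\beta\sqrt AK_2\varsigma}{P}\,\frac{\la\hat\xi_s,\xi\ra}{\sigma}\,\omega_s+\tO(\delta^{1/2}\beta\varsigma+h_0).
\]
Put $Z=y\sigma^{-2}\sum_\xi(\la\hat\xi_+,\xi\ra^2-\la\hat\xi_-,\xi\ra^2)$, summed over the $Q$ test noise patches. It has the stated law, and $Z=\tO(1)$ with the required probability. The feature noise contributes $B\alpha^2(yy'A+\tO(\delta))$ to the margin. Square the responses above and add the contributions. Using $2h_0a\le\delta^{1/2}a^2+\delta^{-1/2}h_0^2$ on the cross terms, we obtain \eqref{eq:margin} with
\[
|R|\le\tO(\delta^{1/2})\big(\beta^2N_u^2/n^2+\beta^2\varsigma^2+\alpha^2\big)+\tO(\delta^{-1/2})h_0^2.
\]
This proves (b).

For (c), the term containing $\Delta$ has absolute value at least $(\beta N_u/n)^2/L^3$. By \eqref{eq:visible}, all other terms together are $\tO(\delta^{1/3})(\beta N_u/n)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

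Write the first bound in \eqref{eq:crude} as $F_t\le F'+F''$, where
\[
F'=\tO(\bg^{2t}\sigma_0^2),\qquad F''=\tO\big((\beta_tN/n)^2(\bar U_t+h_0)^2\big).
\]
By (G5) and $\sigma^2d\ge1/\delta$, we always have $F'=\tO(\delta)\Lambda_t$. Whenever $F_t=\tO(\delta)\Lambda_t$, Lemma \ref{lem:anti} gives $\err(f_t)\ge(1/2-o(1))\rho$.

\paragraph{Part (a).} For $t\in\cT$, \eqref{eq:noise} gives
\[
\sigma\|W_+^\top\hat\xi_+\|\ge\beta_t\varsigma/L-\tO(\bg^t\sigma\sigma_0),\qquad
\sigma\|W_-^\top\hat\xi_+\|\le\tO(\delta^{1/2}\beta_t\varsigma)+\tO(\bg^t\sigma\sigma_0).
\]
At $t_1$, Lemma \ref{lem:three}(a), (G2) and (G3) give the same bounds with first terms $\zeta\varsigma/L^2$ and $\tO(\zeta^3\varsigma)$. In both cases, evaluating $f_t$ at $\hat\xi_+$ and using (G5) yields
\[
\beta_t^2\varsigma^2=\tO(\Lambda_t+\bg^{2t}\sigma^2\sigma_0^2)=\tO(\Lambda_t).
\]
Hence $F''=\tO(\delta^2\beta_t^2\varsigma^2)=\tO(\delta)\Lambda_t$, as needed.

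\paragraph{Part (b).} Now $F''=\tO(\delta^2\alpha^2(\bar U_t+h_0)^2)$. Suppose first that $t\le t_1$ and $\sigma_0r^t\le h_0$. Then $\bar U_t=\tO(h_0)$, $\bg^t\ge1/2$ and $h_0\le2\sigma_0\sigma\sqrt d$. By (G5), $F''=\tO(\delta)\Lambda_t$, and we are done.

Otherwise, either $t>t_1$, or $t\le t_1$ and $r^{-t}\le\sigma_0/h_0\le\delta^{1/2}$. By Lemma \ref{lem:two} or Lemma \ref{lem:one} respectively, $(\bar U_t+h_0)^2=\tO(\la J,M\ra)$. If $F''\le F'$, we are done as before. If not,
\[
2F_t\le4F''=\tO(\delta^2)\alpha^2\la J,M\ra<\alpha^2\big(f_t(v_+)-f_t(v_-)\big),
\]
and Lemma \ref{lem:anti} gives $\err(f_t)\ge\rho/4$.\qed

\subsection{Proof of Theorem \ref{thm:phase}}

We allow the Bernoulli parameter $1/P$ to be any number in $[0,1/3]$. Put
\[
\Psi(\lambda,a)=\psi(-\lambda^2a)+\psi(-\mu^2a),\qquad z_1=e^{\lambda^2a}-1,\qquad z_2=e^{\mu^2a}-1.
\]
Clearing denominators shows that $\Psi-1/2$ has the sign of $4-z_1z_2$. For $\lambda<1$, the function $\Psi$ decreases in $a$ and equals $1/2$ at a unique point $A_0(\lambda)$. We will use that $z\psi(-z)$ is strictly decreasing for $z\ge1.3$, since its derivative is $\psi(-z)(1-z\psi(z))$.

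\paragraph{Step 1: $A_0$ is nondecreasing, and $A_0(1/2)=4\log3$.} Parametrize the curve $z_1z_2=4$ by $z_1=2e^\vartheta$ and $z_2=2e^{-\vartheta}$ with $\vartheta\ge0$. Put $l_k=\log(1+z_k)$. Then $\lambda/\mu=\sqrt{l_1/l_2}$ increases from $1$ to $\infty$, and $\sqrt{A_0}=\sqrt{l_1}+\sqrt{l_2}$. We have
\[
2\frac{d\sqrt{A_0}}{d\vartheta}=p_1-p_2,\qquad p_k=\frac{z_k}{(1+z_k)\sqrt{l_k}}.
\]
At $\vartheta=0$, $p_1=p_2$. Using $\log(1+z)\ge2z/(2+z)$,
\[
\frac{d}{d\vartheta}\log\frac{p_1}{p_2}=\sum_{k=1}^2\Big(\frac1{1+z_k}-\frac{z_k}{2(1+z_k)l_k}\Big)\ge\frac34\sum_{k=1}^2\frac1{1+z_k}-\frac12.
\]
The last sum equals $(2+z_1+z_2)/(5+z_1+z_2)\ge2/3$. Hence $p_1\ge p_2$.

\medskip
In Steps 2--4 the weights $g=\lambda$ are fixed. By \eqref{eq:Delta}, $\Delta$ has the sign of $A_0-A$, which is the sign of $\varphi'(A_0)$. Equation \eqref{eq:dphi} becomes
\begin{equation}\label{eq:fixed}
2\varphi'(a)=\frac\nu2\Big(\tanh\frac{\nu a}2-\nu\Big)-\E[w\psi(-wa)]=\nu\big(\mu-\psi(-\nu a)\big)-\E[w\psi(-wa)].
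\end{equation}
Here $w=(1+\nu^2)/2$ with probability at least $2/3$, and $w=1$ otherwise.

\paragraph{Step 2: $\Delta<0$ for $\lambda\le0.6$.} Here $\nu\le0.2$. At $a=4.65$, the first term of \eqref{eq:fixed} is at most $\frac{\nu^2}2(\frac a2-1)\le0.0265$. The expectation is at least $\frac13\psi(-0.52a)>0.027$. So $A>4.65$. Now $\lambda^2\ge\frac14+\frac\nu2$ and $\mu^2\ge\frac14-\frac\nu2$, and $\psi(-z)$ is decreasing and convex for $z\ge0$. Hence
\[
\Psi(\lambda,A)\le\psi(-0.35A)+\psi(-0.15A)<\psi(-\log5)+\psi(-\log2)=\tfrac12.
\]

\paragraph{Step 3: $\Delta>0$ for $\lambda\ge0.7$.} Take $a=\nu^{-1}\log(2/\mu-1)$, so that $\psi(-\nu a)=\mu/2$. Then
\[
2\varphi'(a)=\nu\psi(-\nu a)-\E[w\psi(-wa)]>0,
\]
because $w>\nu$ and $\nu a\ge\log(17/3)>1.3$. So $A<a$.

The quantity $\mu a=\mu\log(2/\mu-1)/(1-2\mu)$ increases on $(0,0.3]$ and is at most $1.31$ there. By convexity, $z_2\le e^{1.31\mu}-1\le\mu(e^{0.393}-1)/0.3\le1.61\mu$. Since $\lambda^2=\nu+\mu^2$, we get $z_1=(2/\mu-1)(1+z_2)-1\le2/\mu+1.22$. Thus
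\[
z_1z_2\le1.61(2+1.22\cdot0.3)<4,
\]
and $\Psi(\lambda,A)>\Psi(\lambda,a)>1/2$.

\paragraph{Step 4: there is one sign change in $[0.6,0.7]$.} We show that $\varphi'(A_0(\lambda))$ is strictly increasing in $\lambda$ on this interval. By Step 1 and the convexity of $\varphi$, it suffices to show that \eqref{eq:fixed} is strictly increasing in $\nu\in[0.2,0.4]$ for each fixed $a>4$. The expectation is nonincreasing in $\nu$, as $wa>2$. With $z=\nu a/2>2\nu$, the derivative of the first term is
\[
\tfrac12\big(\tanh z+z-z\tanh^2z-2\nu\big).
\]
If $z\tanh z\le1$, this is at least $(z-2\nu)/2>0$. Otherwise $z>1.1$, so $\tanh z>0.8\ge2\nu$, and it is again positive. Steps 2--4 give $\lambda_c$.

\paragraph{Step 5: the uniform law.} Now $\nu$ is uniform on $[0,1]$, and $\E[\nu\mu]=1/12$. Take $a=4\log3$. Then
\[
\E[\nu\psi(-\nu a)]\le\frac1{a^2}\int_0^\infty\frac{z\,dz}{1+e^z}=\frac{\pi^2}{12a^2}<0.0426,\qquad
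\E[w\psi(-wa)]\le\int_0^1\frac{(1+\nu^2)\,d\nu}{2(1+9^{1+\nu^2})}.
\]
The last integrand is decreasing. Its values at $0,\frac14,\frac12,\frac34$ are at most $0.05$, $0.047$, $0.038$ and $0.025$, so the integral is at most $0.04$. Hence $2\varphi'(a)\ge1/12-0.0826>0$. So $A<4\log3\le A_0(\lambda)$ for every $\lambda<1$, and \eqref{eq:Delta} gives $\Delta>0$.

Finally, $\Delta$ and $\lambda_c$ are continuous in $1/P\in[0,1/3]$, since $A$ and $\lambda_c$ are unique zeros of continuous, strictly monotone functions. Compactness gives the uniform lower bounds on $|\Delta|$.\qed

\begin{thebibliography}{99}
\bibitem[Arora et al.(2019)]{arora} S.~Arora, N.~Cohen, N.~Golowich and W.~Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019. arXiv:1810.02281.
\bibitem[Cao et al.(2022)]{cao} Y.~Cao, Z.~Chen, M.~Belkin and Q.~Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
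\bibitem[Chidambaram and Ge(2025)]{minvar} M.~Chidambaram and R.~Ge. For better or for worse? Learning minimum variance features with label augmentation. ICLR, 2025. arXiv:2402.06855.
\bibitem[Chidambaram et al.(2023)]{midpoint} M.~Chidambaram, X.~Wang, C.~Wu and R.~Ge. Provably learning diverse features in multi-view data with midpoint Mixup. ICML, 2023.
\bibitem[Du et al.(2018)]{du} S.~S.~Du, W.~Hu and J.~D.~Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
\bibitem[Li et al.(2025)]{li} J.~Li, J.~Pan, K.-C.~Toh and P.~Zhou. Towards understanding why data augmentation improves generalization. arXiv:2502.08940, 2025.
\bibitem[Liu et al.(2023)]{liu} Z.~Liu, Z.~Wang, H.~Guo and Y.~Mao. Over-training with Mixup may hurt generalization. ICLR, 2023. arXiv:2303.01475.
\bibitem[Oh and Yun(2024)]{oh} J.~Oh and C.~Yun. Provable benefit of Cutout and CutMix for feature learning. NeurIPS, 2024. arXiv:2410.23672.
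\bibitem[Shen et al.(2022)]{shen} R.~Shen, S.~Bubeck and S.~Gunasekar. Data augmentation as feature manipulation. ICML, 2022.
\bibitem[St\"oger and Soltanolkotabi(2021)]{stoger} D.~St\"oger and M.~Soltanolkotabi. Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. NeurIPS, 2021. arXiv:2106.15013.
\bibitem[Zhang et al.(2018)]{zhang} H.~Zhang, M.~Cisse, Y.~N.~Dauphin and D.~Lopez-Paz. mixup: Beyond empirical risk minimization. ICLR, 2018. arXiv:1710.09412.
\bibitem[Zou et al.(2023)]{zou} D.~Zou, Y.~Cao, Y.~Li and Q.~Gu. The benefits of Mixup for feature learning. ICML, PMLR 202:43423--43479, 2023. arXiv:2303.08433.
\end{thebibliography}

\end{document}
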